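\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Sg}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}

\title{\bfseries Tradable It\^o Signatures beyond Constant Volatility:\\ Mean-Square Universality in Local-Volatility Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The It\^o signature of a traded martingale and time consists of cash and trading gains, but its span is in general not an algebra, so Stone--Weierstrass arguments do not apply. We prove that this span is nevertheless dense in every $L^p$, $p<\infty$, for every one-dimensional diffusion whose local variance is smooth and bounded and has a nonvanishing slope. No Lamperti transform, quadratic-variation coordinate or nonlinear readout is used. Equivalently, such a diffusion has a chaotic representation property with respect to its own increments. The result applies to signatures of prices and of returns under a volatility skew. It applies to smiles after one fixed tilt of the position, which does not depend on the volatility function, and it extends to triangular multi-asset markets. In these markets, discrete signature portfolios hedge every square-integrable claim to any accuracy. The proof adds a small third-order dispersion to a forward--backward parabolic equation for the state. Dispersion makes the signature expansion converge, and monotonicity makes it accurate uniformly over paths.
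\end{abstract}

\noindent\textbf{Keywords:} Dynamic hedging, It\^o signature, Local volatility, Chaotic representation, Dispersive regularization.

\medskip\noindent\textbf{JEL Classification:} G13; C65

\section{Introduction}

\paragraph{Hedging by Regression.}
Guo, Wang and Zhang (2026) observed that each coordinate of the discrete It\^o signature of prices and time is cash or the gain of a self-financing strategy. Regressing a payoff on these coordinates therefore produces a hedge, and the features are computed without a volatility model. The method can be consistent only if the features span the payoff in mean square.

\paragraph{The Volatility Gap.}
Their hedging guarantee assumes constant volatility. Quadratic variation is then a multiple of time, and the It\^o and Stratonovich signatures have the same span. For state-dependent volatility they pass to a Lamperti transform of the price, which depends on the model and is generally not traded. They leave open the extension beyond constant volatility with features that remain tradable.

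The difficulty is that a product of two It\^o coordinates involves integrals against $\dd\langle X\rangle_t=a(t,X_t)\dd t$. To approximate these one must already be able to approximate nonlinear functions of $X_t$. Martingale representation does not break this circle: a complete market with volatility between $1$ and $2$ can fail to be spanned (Proposition~\ref{prop:fail}).

\paragraph{This Work.}
We close the gap for one-dimensional diffusions with smooth, bounded and monotone local variance. The point mass at the current state solves a linear stochastic equation with deterministic coefficients, so its formal expansion consists of iterated It\^o integrals. Relative to the moving state, however, this equation is backward parabolic wherever the local variance is below its current value. Under monotonicity that region lies on one side of the state. We add a third-order term, which transports high frequencies in one direction only and thereby controls the instability.

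\paragraph{Main Results.}
\begin{enumerate}
\item The time-augmented It\^o signature of such a diffusion spans a dense subspace of every $L^p$ (Theorem~\ref{thm:main}). There is no restriction on the horizon or on the size of the skew.
\item This covers signatures of prices and of returns. One fixed tilted position covers a nonparametric class of volatility smiles (Corollary~\ref{cor:models}). Universality also passes to triangular multi-asset markets (Theorem~\ref{thm:multi}).
\item The oracle error of the discrete signature hedge tends to zero under the physical measure for every square-integrable claim. Continuity of the payoff and compact support of the paths are not needed (Corollary~\ref{cor:hedge}).
\item The basic step is an explicit scheme whose error is bounded uniformly over paths (Theorem~\ref{thm:local}).
\end{enumerate}

\paragraph{Related Literature.}
Lyons, Nejad and Perez Arribas (2020) hedge with geometric signatures. For those signatures, Ceylan and Pr\"omel (2025) prove $L^p$ universality, and Abi Jaber et al.\ (2026) give rates for Brownian expansions. For It\^o signatures, Harang, Benth and Straum (2024) use polynomials in the coordinates, and Ceylan, Kwossek and Pr\"omel (2026) add the quadratic variation to the path. Both devices restore an algebra by enlarging the feature set. Here the feature set is unchanged.

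The chaotic representation property goes back to It\^o (1951). It is usually studied for martingales with deterministic brackets, for which the chaoses are orthogonal (\'Emery 1989, Di Tella and Engelbert 2016). Jamshidian (2005) allows random brackets and uses further integrators. Veretennikov and Krylov (1976) expand diffusions in the driving Brownian motion, whose increments are the price increments divided by the volatility. We know of no earlier density theorem for integrals against the diffusion itself over a nonparametric class of state-dependent variances.

The proofs borrow three techniques. Iterated-integral solutions of linear stochastic equations are developed by Lototsky and Rozovskii (2006). Conversion of dispersion into dissipation by a weight is due to Kato (1983) and Craig, Kappeler and Strauss (1992). Ambrose and Wright (2013) and Akhunov (2014) use it against backward diffusion. The counterexample adapts the iteration of Lebeau and Robbiano (1995). The new analytic ingredient is an estimate that survives as the dispersion vanishes, uniformly in the moving point where the diffusion changes sign.

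\paragraph{Outline.}
Section~\ref{sec:setup} defines signature portfolios. Section~\ref{sec:results} states the approximation and hedging results. Section~\ref{sec:scheme} gives the construction, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{It\^o-Signature Portfolios}\label{sec:setup}

\subsection{The Signature Span}

Work on $(\Omega,\cF,(\cF_t)_{t\le T},\Q)$ under the usual conditions, with zero interest rate. Let $X$ be a continuous $\R^d$-valued martingale with deterministic initial value and \emph{bounded volatility}, meaning $\dd\langle X^i\rangle_t\le A\dd t$ for a constant $A$. Write $(\cF^X_t)$ for its completed natural filtration and $\tilde X_t=(X_t,t)$. For a multi-index $\Gamma=(\Gamma^-,i)$ with entries in $\{1,\dots,d+1\}$, set
\[
\Sg^\emptyset_t=1,\qquad \Sg^\Gamma_t=\int_0^t\Sg_u^{\Gamma^-}\dd\tilde X^i_u .
\]
For $p\ge2$, the Burkholder--Davis--Gundy and Minkowski inequalities give
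\begin{equation}\label{eq:bdg}
\Big\|\int_s^t\theta_u\dd\tilde X_u^i\Big\|_{L^p}\le c_p\Big(\int_s^t\|\theta_u\|_{L^p}^2\dd u\Big)^{1/2},
\end{equation}
where $c_p$ depends only on $p,A,T$. This also holds for Hilbert-valued $\theta$, and conditionally on $\cF_s$. In particular all coordinates have moments of every order.

\begin{definition}[Universality]
Let $\cS_t$ be the linear span of the $\Sg_t^\Gamma$. Let $\cH_t$ be the intersection over $p<\infty$ of its closures in $L^p(\Q)$. We call $X$ \emph{universal} if $\cS_t$ is dense in $L^p(\cF_t^X,\Q)$ for all $t\le T$ and $1\le p<\infty$.
\end{definition}

\subsection{Trading on a Grid}

Suppose $X^i=\int h^i\dd S^i$ is the gain from holding $h^i$ shares of an asset $S^i$, where $h^i$ is continuous, adapted and nowhere zero. The choices $h=1$ and $h=1/S$ give prices and cumulative returns. On a deterministic partition $\pi=\{t_j\}$, define $\Sg^{\emptyset,\pi}=1$ and
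\[
\Sg^{(\Gamma,i),\pi}_{t_n}=\sum_{j<n}\Sg^{\Gamma,\pi}_{t_j}\Delta^i_j,\qquad
\Delta_j^i=h^i_{t_j}(S^i_{t_{j+1}}-S^i_{t_j})\ \ (i\le d),\qquad \Delta_j^{d+1}=t_{j+1}-t_j .
\]
By Theorem 1 of Guo, Wang and Zhang (2026), each $\Sg_T^{\Gamma,\pi}$ is deterministic or equals $\sum_j\theta_j\Delta_j^i$ for some $i\le d$ and $\cF_{t_j}$-measurable $\theta_j$. Every linear combination is thus the terminal wealth of a self-financing strategy in $S$ and cash.

\section{Theoretical Analysis of the Hedging Error}\label{sec:results}

\subsection{Asset Dynamics}

We distinguish the scalar gain $X$ from the state $L$ that sets its variance. For a Brownian motion $B$, let
\begin{equation}\label{eq:model}
\dd X_t=\sqrt{a(t,L_t)}\dd B_t,\qquad \dd L_t=\nu(t,L_t)\dd t+\dd X_t,
\end{equation}
with $L_0$ deterministic. Write $C_b^\infty$ for the functions that are bounded together with all their derivatives.

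\begin{assumption}[Regularity]\label{ass:reg}
$a,\nu\in C_b^\infty([0,T]\times\R)$ and $0<a\le A$.
\end{assumption}

\begin{assumption}[Skew]\label{ass:skew}
$\partial_xa(t,x)\neq0$ for all $(t,x)$.
\end{assumption}

Neither $a$ nor $|\partial_xa|$ has to be bounded away from zero. Since $\nu$ is Lipschitz, $X$ and $L$ generate the same filtration.

\subsection{Universal Approximation}

\begin{theorem}[Universality under local volatility]\label{thm:main}
Under Assumptions~\ref{ass:reg}--\ref{ass:skew}, $X$ is universal. In particular, for $1\le p<\infty$, $F\in L^p(\cF_T^X,\Q)$ and $\varepsilon>0$, there are an order $m$ and constants $\ell_\Gamma$ such that
\[
\Big\|F-\sum_{|\Gamma|\le m}\ell_\Gamma\,\Sg_T^\Gamma\Big\|_{L^p(\Q)}<\varepsilon .
\]
\end{theorem}

Equivalently, the constants and the integrals $\int_{u_1<\dots<u_n}f(u_1,\dots,u_n)\dd X_{u_1}\cdots\dd X_{u_n}$ with deterministic $f\in L^2$ are total in $L^p(\cF_T^X)$. Different orders need not be orthogonal, and the statement concerns density, not convergence of a single series.

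\begin{corollary}[Prices, returns and smiles]\label{cor:models}
Let $\sigma\in C_b^\infty([0,T]\times\R)$ be positive. In each case below, $X$ is universal and generates the same filtration as $S$.
\begin{enumerate}
\item[(a)] \emph{Prices:} $\dd S_t=\sigma(t,S_t)\dd B_t$, the slope $\partial_y\sigma(t,y)$ never vanishes, and $X=S-S_0$.
\item[(b)] \emph{Returns:} $\dd S_t=S_t\sigma(t,\log S_t)\dd B_t$, the slope $\partial_y\sigma(t,y)$ never vanishes, and $X=\int\dd S/S$.
\item[(c)] \emph{Smiles:} $\dd S_t=S_t\sigma(t,\log S_t)\dd B_t$, with $|\partial_y\log\sigma(t,y)|<\theta/(1+y^2)$ for a constant $\theta$, and
\[
X_t=\int_0^te^{\theta\arctan(\log S_u)}\,\frac{\dd S_u}{S_u}.
\]
\end{enumerate}
\end{corollary}

Case (c) requires no monotonicity, and the same features work for all $\sigma$ satisfying the bound. For large $\theta$, the bound holds for any given smooth positive surface that is flat in both wings.

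\begin{theorem}[Triangular multi-asset markets]\label{thm:multi}
Let $X$ and $M$ be universal vector martingales with bounded volatility and $\langle X^i,M^j\rangle=0$ for all $i,j$. Let
\[
Z_t=\int_0^t\alpha_u\dd X_u+\int_0^t\Sigma_u\dd M_u,
\]
where the matrix processes $\alpha$, $\Sigma$ and $\Sigma^{-1}$ are bounded, continuous and $(\cF_t^X)$-adapted. Then $(X,Z)$ is universal.
\end{theorem}

For example, take $X$ to be the return on an index with a skew and $M$ to be Brownian. The betas, residual volatilities and residual correlations of the other assets may then depend on the whole index path. The theorem can be iterated with further factors from Theorem~\ref{thm:main}.

\subsection{$\varepsilon$-Hedging Error Control}

Write $\lfloor t\rfloor$ for the last point of $\pi$ not after $t$. We require
\begin{equation}\label{eq:h}
\sup_{t\le T}\big\|h^i_{\lfloor t\rfloor}/h^i_t-1\big\|_{L^p(\Q)}\to0\quad\text{as }\|\pi\|\to0,\text{ for all }i\text{ and }p<\infty .
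\end{equation}
This is trivial in case (a). It holds in (b) and (c) because $\log h$ is a Lipschitz function of $\log S$, which has bounded drift and volatility.

\begin{corollary}[Vanishing oracle error]\label{cor:hedge}
Let $X$ be universal and assume \eqref{eq:h}. Let $\mathbb P\ll\Q$ have a density in $L^{1+\gamma}(\Q)$ for some $\gamma>0$. Then, for $1\le p<\infty$ and every $F\in L^p(\cF_T^X,\mathbb P)$,
\[
\lim_{m\to\infty}\ \limsup_{\|\pi\|\to0}\ \inf_{\ell}\ \E^{\mathbb P}\Big|F-\sum_{|\Gamma|\le m}\ell_\Gamma\,\Sg_T^{\Gamma,\pi}\Big|^p=0 .
\]
\end{corollary}

Any bounded market price of risk gives such a $\mathbb P$. For $p=2$, the infimum is the oracle term in the total error bound of Guo, Wang and Zhang (2026, Theorem 7). Digital, barrier and realized-variance payoffs are all included.

\subsection{Market Completeness Does Not Suffice}

The following example shows why a structural hypothesis on the variance is needed.

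\begin{proposition}\label{prop:fail}
Let $T=1$, let $\tau$ be the exit time of $B$ from $(-1,1)$, and let $X_t=\int_0^t(1+\mathbf 1_{\{u>\tau\}})\dd B_u$. This market is complete, but there is a constant $C$ with
\[
|\E F|\le C\,\|F\mathbf 1_{\{\tau\le1\}}\|_{L^2}\qquad\text{for all }F\in\cS_1 .
\]
Hence the double no-touch payoff $\mathbf 1_{\{\tau>1\}}$ is not in the $L^2$ closure of $\cS_1$.
\end{proposition}

\section{A Dispersive Replication Scheme}\label{sec:scheme}

Replacing $(X,L)$ by $(-X,-L)$ if necessary, assume $\partial_xa>0$. By It\^o's formula, $\mu_u=\delta_{L_u}$ solves
\[
\dd\mu=\big[\tfrac12\partial^2(a\mu)-\partial(\nu\mu)\big]\dd u-\partial\mu\dd X,
\]
where $\partial$ acts on an auxiliary level $y$. In the frame $z=y-L_u$, the diffusion coefficient becomes $a(u,y)-a(u,L_u)$, which is negative for $z<0$. We regularize the equation near a point $(t_0,x_0)$. Put $b=\partial_xa(t_0,x_0)$, and take a radius $r>0$, a small $\eta>0$ and a constant $K\ge A+1$.

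\paragraph{Step 1: Localization.}
Fix a smooth $\psi$ equal to $1$ on $\{|y-x_0|\le r\}$ and to $-3$ on $\{|y-x_0|\ge2r\}$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $\{|y-x_0|\le2r\}$ and to $1$ on $\{|y-x_0|\ge3r\}$. Define a killing rate and a modified variance by
\[
\beta(y)=\eta^{\psi(y)},\qquad \hat a(u,y)=a(u,y)+K\chi(y).
\]

\paragraph{Step 2: Initialization.}
Call a bounded $\cF_s^X$-measurable variable $\Psi$ \emph{$s$-admissible} if $\Psi f(L_s)\in\cH_s$ for all $f\in C_c^\infty(\R)$. Fix $\chi_0\in C_c^\infty$ with values in $[0,1]$ and equal to $1$ on $[x_0-r,x_0+r]$. Let $g(z)=\eta^{-1/2}g_1(z/\sqrt\eta)$, where $g_1$ is a smooth probability density supported in $[-1,1]$. For an $s$-admissible $\Psi$, set
\[
\mu_s(y)=\Psi\,\chi_0(L_s)\,g(y-L_s).
\]

\paragraph{Step 3: Dispersive Evolution.}
On $[s,t]$, solve
\begin{equation}\label{eq:spde}
\dd\mu=\big[\tfrac12\eta b\,\partial^3\mu+\tfrac12\partial^2(\hat a\mu)-\partial(\nu\mu)-\beta\mu\big]\dd u-\partial\mu\dd X ,
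\end{equation}
and read off $\langle\mu_t,f\rangle=\int\mu_tf\dd y$.

\begin{theorem}[Local replication]\label{thm:local}
Under Assumptions~\ref{ass:reg}--\ref{ass:skew}, each $(t_0,x_0)$ admits $r,\delta>0$ with the following property. Let $s<t$ lie in $[0,T]$ within $\delta$ of $t_0$. Let $\Psi$ be $s$-admissible, $f\in C_c^\infty$, $p\ge2$ and $K=16c_p^2+A+1$. For all small $\eta$, equation \eqref{eq:spde} has a solution such that
\begin{enumerate}
\item[(i)] $\langle\mu_t,f\rangle$ belongs to the $L^p$ closure of $\cS_t$;
\item[(ii)] almost surely, with a deterministic $C$ independent of $\eta$,
\[
\Big|\langle\mu_t,f\rangle-\Psi\,\chi_0(L_s)\,e^{-\int_s^t\beta(L_u)\dd u}f(L_t)\Big|\le C\eta^{1/8}.
\]
\end{enumerate}
\end{theorem}

The exponential factor tends to one on paths that stay within $r$ of $x_0$. Estimate (ii) also holds on paths that leave, however far they go. This allows local replications to be concatenated into a proof of Theorem~\ref{thm:main}.

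\section{Conclusion}\label{sec:concl}

Linear regression on tradable It\^o signatures has no irreducible approximation error under a smooth bounded skew. The same holds for smiles after a fixed tilt, and for triangular multi-asset markets.

We do not know whether Assumption~\ref{ass:skew} can be removed for the untilted signature of a one-dimensional diffusion. Gains with unbounded variance, such as CEV prices, and fully coupled multi-dimensional diffusions are also not covered. Finally, the concatenation takes successive limits and gives no rate in the signature depth.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abi Jaber, E., Bastide, D., P\'echeul, R., and Rey, C. (2026). Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087.
\item Akhunov, T. (2014). A sharp condition for the well-posedness of the linear KdV-type equation. \emph{Proc. Amer. Math. Soc.} 142. arXiv:1209.1658.
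\item Ambrose, D. M. and Wright, J. D. (2013). Dispersion vs.\ anti-diffusion: well-posedness in variable coefficient and quasilinear equations of KdV type. \emph{Indiana Univ. Math. J.} 62. arXiv:1205.2710.
\item Beauchard, K., Jaming, P., and Pravda-Starov, K. (2021). Spectral estimates for finite combinations of Hermite functions and null-controllability of hypoelliptic quadratic equations. \emph{Studia Math.} 260.
\item Ceylan, M., Kwossek, A. P., and Pr\"omel, D. J. (2026). Universal approximation with signatures of non-geometric rough paths. arXiv:2602.05898.
\item Ceylan, M. and Pr\"omel, D. J. (2025). Global universal approximation with Brownian signatures. arXiv:2512.16396.
\item Craig, W., Kappeler, T., and Strauss, W. (1992). Gain of regularity for equations of KdV type. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 9.
\item Di Tella, P. and Engelbert, H.-J. (2016). The chaotic representation property of compensated-covariation stable families of martingales. \emph{Ann. Probab.} 44. arXiv:1509.08604.
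\item \'Emery, M. (1989). On the Az\'ema martingales. \emph{S\'eminaire de Probabilit\'es} XXIII.
\item Guo, X., Wang, B., and Zhang, R. (2026). Tradable It\^o signatures: A model-free, interpretable framework for dynamic hedging. arXiv:2608.18120.
\item Harang, F. A., Benth, F. E., and Straum, F. (2024). Universal approximation on non-geometric rough paths and applications to financial derivatives pricing. Preprint.
\item It\^o, K. (1951). Multiple Wiener integral. \emph{J. Math. Soc. Japan} 3.
\item Jamshidian, F. (2005). Chaotic expansion of powers and martingale representation. Working paper.
\item Kato, T. (1983). On the Cauchy problem for the (generalized) Korteweg--de Vries equation. \emph{Adv. Math. Suppl. Stud.} 8.
\item Lebeau, G. and Robbiano, L. (1995). Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} 20.
\item Lions, J.-L. and Magenes, E. (1972). \emph{Non-Homogeneous Boundary Value Problems and Applications I}. Springer.
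\item Lototsky, S. V. and Rozovskii, B. L. (2006). Wiener chaos solutions of linear stochastic evolution equations. \emph{Ann. Probab.} 34.
\item Lyons, T., Nejad, S., and Perez Arribas, I. (2020). Non-parametric pricing and hedging of exotic derivatives. \emph{Appl. Math. Finance} 27.
\item Veretennikov, A. Yu. and Krylov, N. V. (1976). On explicit formulas for solutions of stochastic equations. \emph{Math. USSR-Sb.} 29.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Lemmas and Proofs}\label{app}

\subsection{Lemmas}

\begin{lemma}[Closure under trading]\label{lem:closure}
Let $X$ have bounded volatility, $s\le t$ and $Y\in\cH_s$.
\begin{enumerate}
\item[(i)] $Y$ and $Y(\tilde X^i_t-\tilde X^i_s)$ belong to $\cH_t$.
\item[(ii)] If $\theta$ is predictable, $u\mapsto\theta_u$ is continuous in every $L^p$, and $\theta_u\in\cH_u$ for all $u$, then $\int_0^t\theta\dd\tilde X^i\in\cH_t$.
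\item[(iii)] If $d=1$ and $f\in L^2$ is deterministic, then $Y\int_{s<u_1<\dots<u_n<t}f\dd X_{u_1}\cdots\dd X_{u_n}\in\cH_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the processes that are fixed linear combinations of the $\Sg^\Gamma$. This class is closed under integration against $\tilde X^i$. By the product rule and induction on $|\Gamma|$, it is also closed under multiplication by polynomials in time.

Let $\Gamma=(\Gamma^-,j)$, and choose polynomials $q_n\to\mathbf 1_{[0,s]}$ in $L^2[0,t]$. By \eqref{eq:bdg}, $Y^n_u=\int_0^uq_n\Sg^{\Gamma^-}\dd\tilde X^j$ converges to $\Sg^\Gamma_{u\wedge s}$ in $L^p$, uniformly in $u\le t$. For $\Gamma=\emptyset$ take $Y^n=1$. Then $\int_0^t(1-q_n)Y^n\dd\tilde X^i\in\cS_t$ converges to $\Sg_s^\Gamma(\tilde X_t^i-\tilde X_s^i)$. H\"older's inequality extends (i) to all $Y\in\cH_s$.

Part (ii) follows by Riemann sums. For (iii), indicators of products of ordered disjoint intervals are total in $L^2$ of the simplex. For these the claim follows from (i), and \eqref{eq:bdg} permits passage to the limit.
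\end{proof}

Write $\|w\|_N=\|(1-\partial^2)^{N/2}w\|_{L^2(\R)}$ for the norm of $H^N$, and $H^\infty=\bigcap_NH^N$.

\begin{lemma}[Linear third-order equations]\label{lem:pde}
Let $\mathcal P_u=p_3\partial^3+p_2\partial^2+p_1\partial+p_0$, with $p_3$ constant and $p_2\ge\rho>0$. Suppose $u\mapsto p_i(u,\cdot)$ is continuous into $C_b^N(\R)$ for every $N$. Then $\partial_uw=\mathcal P_uw$ defines a strongly continuous evolution family $U(u,s)$ on each $H^N$, $N=0,1,\dots$. For data in $H^\infty$,
\[
\frac{\dd}{\dd u}\|w\|_N^2\le-\rho\|w\|_{N+1}^2+C_N\|w\|_N^2 .
\]
\end{lemma}

\begin{proof}
The third-order term is skew-adjoint. Integration by parts gives
\[
2\langle\mathcal P_uw,w\rangle_N\le-2\rho\|w'\|_N^2+C\|w\|_N\|w\|_{N+1},
\]
which implies the stated bound. Conjugate by $e^{up_3\partial^3}$, which is unitary on every Sobolev space. This leaves a measurable family of bounded operators $H^{N+1}\to H^{N-1}$ with the same coercivity bound. Lions' theorem (Lions and Magenes 1972, Chapter 3) gives a unique solution in $C(H^N)\cap L^2(H^{N+1})$ for each datum in $H^N$.
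\end{proof}

We now fix the radius in Section~\ref{sec:scheme}. Put $\epsilon=1/100$ and
\[
\zeta(z)=\frac{a(t_0,x_0)-a(t_0,x_0-z)}{b}.
\]
Then $\zeta\in C_b^\infty$ is strictly increasing, $\zeta(0)=0$ and $\zeta'(0)=1$. Hence
\begin{equation}\label{eq:zeta}
C^{-1}(|z|\wedge1)\le|\zeta(z)|\le C(|z|\wedge1).
\end{equation}
The $u$- and $y$-derivatives of $a(u,y)-a(u,y-z)$ are bounded by $C(|z|\wedge1)$. We can therefore choose $r$ so that
\begin{equation}\label{eq:ratio}
|a(u,y)-a(u,y-z)-b\zeta(z)|\le\epsilon b|\zeta(z)|,\qquad|\partial_ya(u,y)-b|\le\epsilon b,
\end{equation}
whenever $|u-t_0|\le r$, $|y-x_0|\le3r$ and $z\in\R$.

In the next two lemmas $L$ is an arbitrary continuous path, $|u-t_0|\le r$, and $y=L_u+z$. Put
\[
\bar a(u,z)=\hat a(u,y)-a(u,L_u),\qquad\bar\nu(u,z)=\nu(u,y)-\nu(u,L_u),\qquad\bar\beta(u,z)=\beta(y).
\]
Primes on these functions are $z$-derivatives. Constants, and the meaning of ``small $\eta$'', never depend on the path. Constants $C$ do not depend on $\eta$ but may depend on $K$.

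\begin{lemma}[The weight]\label{lem:weight}
For small $\eta$ there is $\kappa\in C_b^\infty(\R)$, independent of the path, with the following properties.
\begin{enumerate}
\item[(i)] $0\le\kappa\le C/\eta$ and $\int_{-\sqrt\eta}^\infty\kappa\le C$.
\item[(ii)] $\bar a+3\eta b\kappa\ge C^{-1}\sqrt\eta$.
\item[(iii)] For $j=0,1,2$, let $P_j=\kappa^2(\bar a+\eta b\kappa)+\eta b\kappa''+(1-j)\bar a'\kappa-2\bar\nu\kappa$. Then
\[
P_2\le\bar\beta+C,\qquad P_0,\,P_1\le\bar\beta+C+\Pi(z),
\]
where $\Pi\ge0$ and $\int\Pi\le C_0$, with $C_0$ independent of $\eta$ and $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the profile.} Define
\[
k(q)=\tfrac{2\sqrt2}{5}\log\big(1+e^{-q/\sqrt2}\big),\qquad\Xi(q)=k(q)\big(q+2\epsilon|q|+k(q)\big).
\]
The function $k$ is positive and decreasing, and $0\le k(q)-\frac25q_-\le Ce^{-|q|/\sqrt2}$. Both $k'$ and $qk''$ are bounded. With $x=(1+e^{q/\sqrt2})^{-1}$, the inequality $x(1-x)\le-\log(1-x)$ gives $0<k''\le k/2$.

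We claim that $\Xi\le2/5$. With $v=q/\sqrt2$ and $l=\log(1+e^{-v})$, we have $\Xi=0.8\,l\,(v+0.02|v|+0.4\,l)$. For $v\ge0$, use $l\le e^{-v}\wedge0.7$ to get
\[
\Xi\le0.816\,e^{-v}(v+0.28)\le0.816\,e^{-0.72}<0.4 .
\]
For $v<0$, use $l\le|v|+0.7$ to get $\Xi\le0.8(|v|+0.7)(0.28-0.58|v|)_+<0.4$. Note also that $\Xi(q)\to-\infty$ as $q\to-\infty$.

Set $q=\zeta(z)/\sqrt\eta$ and
\[
\kappa(z)=\eta^{-1/2}k(q)\,\vartheta(z),
\]
where $\vartheta$ is a smooth cutoff in $[0,1]$, equal to $1$ for $z\le1$ and to $0$ for $z\ge2$. Property (i) follows from \eqref{eq:zeta}. On $z\ge1$, $\kappa$ and $\kappa''$ are smaller than any power of $\eta$.

\textbf{Step 2: dissipation.} If $|y-x_0|\ge3r$, then $\bar a\ge K-A\ge1$. Otherwise $\bar a\ge b(\zeta-\epsilon|\zeta|)$ by \eqref{eq:ratio}. For $z\ge1$ this is bounded below by a positive constant. For $z\le1$,
\[
\bar a+3\eta b\kappa\ge b\sqrt\eta\,\big(q-\epsilon|q|+3k(q)\big).
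\]
The bracket has a positive infimum, because $k>0$ and $3k\ge\frac65q_-$. This proves (ii).

\textbf{Step 3: the potentials.} For $z\ge1$ we have $P_j\le C$. For $|y-x_0|\ge2r$ we have $P_j\le C\eta^{-2}\le\eta^{-3}=\bar\beta$.

There remains the region $z\le1$, $|y-x_0|<2r$, where $\hat a=a$. By \eqref{eq:zeta}, $|\bar\nu|+|\zeta'^2-1|\le C\sqrt\eta\,|q|$. Hence
\begin{align*}
\kappa^2(\bar a+\eta b\kappa)&\le b\eta^{-1/2}k^2\,(q+\epsilon|q|+k),\\
\eta b\kappa''&=b\eta^{-1/2}k''\zeta'^2+bk'\zeta''\le\tfrac12b\eta^{-1/2}k+C,\\
2|\bar\nu|\kappa&\le C|q|k\le b\eta^{-1/2}\epsilon|q|k^2+C .
\end{align*}
The last line uses $k\ge k(0)$ and small $\eta$ when $q\le0$, and boundedness of $qk$ when $q\ge0$. Adding,
\[
P_j\le b\eta^{-1/2}k(q)\Big[\Xi(q)+\tfrac12+(1-j)\frac{\bar a'}b\Big]+C .
\]
For $j=2$ the bracket is at most $0.4+0.5-0.99<0$. For $j=0,1$ it is at most $\Xi+2$, and $k\,(\Xi+2)_+\le Ce^{-|q|/\sqrt2}$. By \eqref{eq:zeta}, (iii) holds with $\Pi(z)=C'\eta^{-1/2}e^{-|z|/(C'\sqrt\eta)}$, where $C'$ does not depend on $K$.
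\end{proof}

Let $\omega(z)=\exp(2\int_0^z\kappa)$. It is nondecreasing and bounded by $C$, and $\omega\ge C^{-1}$ on $[-\sqrt\eta,\infty)$.

\begin{lemma}[Stability uniformly in the path]\label{lem:stab}
There is $\delta\in(0,r]$, independent of $K$, with the following property. For $s<t$ within $\delta$ of $t_0$, $f\in C_c^\infty$ and small $\eta$, the problem
\begin{equation}\label{eq:back}
-\partial_uV=-\tfrac12\eta bV'''+\tfrac12\bar aV''+\bar\nu V'-\bar\beta V,\qquad V_t(z)=f(L_t+z),
\end{equation}
has a solution with $\omega^{1/2}V\in C^1([s,t];H^N)$ for every $N$, and
\[
\sup_{s\le u\le t}\int\omega\,\big(V^2+V'^2+V''^2\big)\dd z\le C\eta^{-1/8}.
\]
\end{lemma}

\begin{proof}
Conjugation by $\omega^{1/2}$ replaces $\partial$ by $\partial-\kappa$. The second-order coefficient becomes $\frac12(\bar a+3\eta b\kappa)$. Existence follows from Lemmas~\ref{lem:pde} and~\ref{lem:weight}(ii), in reversed time.

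\textbf{Step 1: energy identities.} For $j=0,1,2$, the function $V_j=\partial^jV$ satisfies
\[
-\partial_uV_j=-\tfrac12\eta bV_j'''+\tfrac12\bar aV_j''+\big(\tfrac j2\bar a'+\bar\nu\big)V_j'+R_j-\partial^j(\bar\beta V),
\]
where $R_0=0$, $R_1=\bar\nu'V_1$ and $R_2=(\frac12\bar a''+2\bar\nu')V_2+\bar\nu''V_1$. For $w\in H^\infty$ and $c\in C_b^\infty$, integration by parts gives
\begin{align*}
\int w(\partial-\kappa)^3w&=3\int\kappa w'^2-\int(\kappa^3+\kappa'')w^2,\\
\int cw(\partial-\kappa)^2w&=-\int cw'^2+\int\big(\tfrac12c''+c'\kappa+c\kappa^2\big)w^2,\\
\int cw(\partial-\kappa)w&=-\int\big(\tfrac12c'+c\kappa\big)w^2 .
\end{align*}
Applying these to $w_j=\omega^{1/2}V_j$, we obtain
\begin{equation}\label{eq:energy}
\begin{split}
-\frac{\dd}{\dd u}\int w_j^2={}&-\int(\bar a+3\eta b\kappa)w_j'^2+\int\Big(P_j+\tfrac{1-j}2\bar a''-\bar\nu'\Big)w_j^2\\
&+2\int\omega V_j\big(R_j-\partial^j(\bar\beta V)\big).
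\end{split}
\end{equation}
The first term on the right is nonpositive.

\textbf{Step 2: the killing terms.} Choose $\Lambda=C_1\log(1/\eta)\ge1$, with $C_1$ depending only on $\psi$, such that $|\beta'|\le\Lambda\beta/4$ and $|\beta''|\le\Lambda^2\beta/4$. Put
\[
e_j=\Lambda^{2-j}|w_j|,\qquad E_u=\int(e_0^2+e_1^2+e_2^2)\dd z .
\]
Multiply \eqref{eq:energy} by $\Lambda^{4-2j}$ and sum over $j$. The terms containing $\partial^j(\bar\beta V)$ contribute at most
\[
\int\bar\beta\Big(-2\sum_je_j^2+\tfrac12e_0e_1+e_1e_2+\tfrac12e_0e_2\Big)\le-\int\bar\beta\sum_je_j^2 .
\]
This absorbs the $\bar\beta$ in Lemma~\ref{lem:weight}(iii). The $R_j$ and the bounded potentials contribute at most $CE_u$.

\textbf{Step 3: the layer at $z=0$.} Since $\omega$ is nondecreasing,
\[
w_j(z)^2\le2\int_z^\infty\omega\,|V_jV_{j+1}|\le2\|w_j\|_0\|w_{j+1}\|_0\qquad(j=0,1).
\]
Thus $\sup_ze_j^2\le\Lambda E_u$ for $j=0,1$, and the terms containing $\Pi$ contribute at most $2C_0\Lambda E_u$. Altogether,
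\[
-\frac{\dd E_u}{\dd u}\le(2C_0\Lambda+C)E_u,\qquad E_t\le C\Lambda^4 .
\]
Choose $\delta\le r$ with $4C_0C_1\delta\le1/16$. Gronwall's inequality gives $E_u\le C\Lambda^4\eta^{-1/16}\le C\eta^{-1/8}$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $r$ from \eqref{eq:ratio} and $\delta$ from Lemma~\ref{lem:stab}.

\textbf{Step 1: a convergent expansion.} In this step and the next, constants may depend on $\eta$. Choose $\lambda_0\ge\sup\kappa$ with $3\eta b\lambda_0\ge K$. Let $\lambda(y)\ge0$ be smooth, equal to $\lambda_0$ for $y\le x_0+3r$ and to $0$ for $y\ge x_0+4r$. Put $G(y)=\exp(-\int_0^y\lambda)$. For $w=G\mu$, equation \eqref{eq:spde} reads
\[
\dd w=\mathcal P_uw\dd u+\mathcal Bw\dd X,\qquad\mathcal B=-(\partial+\lambda),
\]
where $\mathcal P_u$ is as in Lemma~\ref{lem:pde} with $p_2=\frac12(\hat a+3\eta b\lambda)\ge K/2$.

Since $\|\mathcal Bw\|_N^2\le2\|w\|_{N+1}^2+C\|w\|_N^2$, solutions of $\partial_uw=\mathcal P_uw$ satisfy $\frac{\dd}{\dd u}\|w\|_N^2\le-\frac K4\|\mathcal Bw\|_N^2+C\|w\|_N^2$. Hence $\tilde U(u,v)=e^{-C(u-v)/2}U(u,v)$ is a contraction on $H^N$, and
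\[
\int_v^t\|\mathcal B\tilde U(u,v)\phi\|_N^2\dd u\le\frac4K\|\phi\|_N^2\qquad(\phi\in H^\infty).
\]
Apply this successively in $u_n,\dots,u_1$ to
\[
\mathcal K_n\phi=U(u,u_n)\,\mathcal B\,U(u_n,u_{n-1})\cdots\mathcal B\,U(u_1,s)\phi .
\]
We obtain $\int_{s<u_1<\dots<u_n<u}\|\mathcal K_n\phi\|_N^2\le e^{CT}(4/K)^n\|\phi\|_N^2$.

The initial value $w_s=G\mu_s$ is bounded in every $H^N$. Define $w_u^{(0)}=U(u,s)w_s$ and $w_u^{(n)}=\int\mathcal K_nw_s\dd X_{u_1}\cdots\dd X_{u_n}$. By \eqref{eq:bdg}, conditionally on $\cF_s$, and $K\ge16c_p^2$,
\begin{equation}\label{eq:geo}
\sup_{s\le u\le t}\|w_u^{(n)}\|_{L^p(\Omega;H^N)}\le C_N\,2^{-n}\,\|w_s\|_{L^p(\Omega;H^N)} .
\end{equation}
So $w=\sum_nw^{(n)}$ converges for every $N$ and solves $w_u=U(u,s)w_s+\int_s^uU(u,v)\mathcal Bw_v\dd X_v$. By the stochastic Fubini theorem it is a strong solution, with continuous paths in every $H^N$. Set $\mu=w/G$.

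\textbf{Step 2: proof of (i).} Let $(\phi_i)$ be the Hermite basis of $L^2(\R)$. Then $\langle w_s,\phi_i\rangle=\Psi f_i(L_s)$, where
\[
f_i(x)=\chi_0(x)\int G(y)\,g(y-x)\,\phi_i(y)\dd y
\]
is in $C_c^\infty$. By admissibility, $\langle w_s,\phi_i\rangle\in\cH_s$. The expansion of $w_s$ in this basis converges in $L^p(\Omega;L^2)$. Applying \eqref{eq:geo} with $N=0$ to its remainders shows that $\langle\mu_t,f\rangle=\langle w_t,f/G\rangle$ is an $L^p$ limit of finite sums of terms
\[
\langle w_s,\phi_i\rangle\int_{s<u_1<\dots<u_n<t}\langle\mathcal K_n\phi_i,f/G\rangle\dd X_{u_1}\cdots\dd X_{u_n}.
\]
The kernels are deterministic, so these terms lie in $\cH_t$ by Lemma~\ref{lem:closure}.

\textbf{Step 3: pathwise duality.} Put $v_u(z)=\mu_u(L_u+z)$. In the It\^o--Wentzell formula the $\dd X$ terms cancel. The second-order corrections are $\frac12a(u,L_u)v''$ and $-a(u,L_u)v''$. Thus, almost surely,
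\[
\partial_uv=\tfrac12\eta bv'''+\tfrac12(\bar av)''-(\bar\nu v)'-\bar\beta v .
\]
Fix such a path, and let $V$ solve \eqref{eq:back} along it. Since $\lambda_0\ge\sup\kappa$, the multiplier $\omega(z)^{-1/2}/G(L_u+z)$ and its derivatives are bounded. So $\omega^{-1/2}v$ is bounded in every $H^N$, and integration by parts against $V$ is justified. The two equations are adjoint, so $\langle v_u,V_u\rangle$ is constant. Therefore
\begin{equation}\label{eq:dual}
\langle\mu_t,f\rangle=\Psi\,\chi_0(L_s)\,\langle g,V_s\rangle .
\end{equation}
No stochastic integral involves the anticipating function $V$.

\textbf{Step 4: proof of (ii).} Constants are again independent of $\eta$. Let $D_u=\exp(-\int_s^u\beta(L_v)\dd v)$. By \eqref{eq:back},
\[
-\frac{\dd}{\dd u}\big[D_u\langle g,V_u\rangle\big]=D_u\Big[\tfrac12\langle\bar ag+\eta bg',V''\rangle+\langle\bar\nu g,V'\rangle-\big\langle(\bar\beta-\beta(L_u))g,V\big\rangle\Big].
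\]
On the support of $g$ we have $|z|\le\sqrt\eta$ and $\omega\ge C^{-1}$. Since $\chi\le\eta^3\beta$, on this support
\[
|\bar a|\le C\sqrt\eta+K\eta^3\beta(L_u),\qquad|\bar\nu|\le C\sqrt\eta,\qquad|\bar\beta-\beta(L_u)|\le C\Lambda\sqrt\eta\,\beta(L_u).
\]
Also $\|g\|_0\le C\eta^{-1/4}$ and $\eta\|g'\|_0\le C\eta^{1/4}$. By Lemma~\ref{lem:stab}, the derivative above is bounded in absolute value by
\[
C\Lambda\,\eta^{1/4-1/16}\,\big(1+\beta(L_u)\big)D_u .
\]
Now $\int_s^t\beta(L_u)D_u\dd u\le1$ and $\langle g,V_t\rangle=f(L_t)+O(\sqrt\eta)$. Hence $|\langle g,V_s\rangle-D_tf(L_t)|\le C\eta^{1/8}$. Together with \eqref{eq:dual}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: one interval.} In the setting of Theorem~\ref{thm:local}, the variables $\chi_0(L_s)D_t$ lie in $[0,1]$ and do not depend on $p$, $K$, $f$ or $\Psi$. Along some sequence $\eta\to0$ they converge weakly in every $L^p$ to an $\cF_t^X$-measurable $J\in[0,1]$. Moreover,
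\[
J=1\quad\text{on }\{|L_u-x_0|\le r\text{ for all }u\in[s,t]\}.
\]
Closed subspaces are weakly closed, so Theorem~\ref{thm:local} gives $\Psi Jf(L_t)\in\cH_t$. Thus $\Psi J$ is $t$-admissible whenever $\Psi$ is $s$-admissible.

\textbf{Step 2: concatenation.} Fix $F=\prod_{i=1}^nf_i(L_{\tau_i})$ with $f_i\in C_c^\infty$ and $\tau_1<\dots<\tau_n=T$, and fix $R>0$. The boxes $\{|u-t_0|<\delta,\ |x-x_0|<r\}$ cover $[0,T]\times[-R,R]$. By compactness there is $\rho>0$ such that every set $[s,t]\times[x-2\rho,x+2\rho]$ with $t-s\le\rho$ and $|x|\le R$ lies in one box. Choose finitely many nonnegative $\varphi_l\in C_c^\infty$, each supported within $\rho$ of a point of $[-R,R]$, whose sum is at most $1$ and equals $1$ on $[-R,R]$.

Take a partition $(s_j)$ of mesh at most $\rho$ that contains all the $\tau_i$. Let $J_{j,l}$ be the variable from Step 1 for $[s_j,s_{j+1}]$ and the box corresponding to $\varphi_l$. Put
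\[
J_j=\sum_l\varphi_l(L_{s_j})\,J_{j,l}\in[0,1].
\]
The $s$-admissible variables form a vector space that is stable under multiplication by $f(L_s)$, $f\in C_c^\infty$. The constant $1$ is $0$-admissible. Induction along the partition gives $F\prod_jJ_j\in\cH_T$.

We have $\prod_jJ_j=1$ whenever $\sup|L|\le R$ and $L$ oscillates by at most $\rho$ on each interval. Let the mesh tend to zero, and then let $R\to\infty$. By bounded convergence $F\in\cH_T$. Such $F$ are total in $L^p(\cF_T^X)$. The same argument applies to every horizon $t\le T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
In (a), take $L=S$, $a=\sigma^2$ and $\nu=0$. In (b), take $L=\log S$, $a=\sigma^2$ and $\nu=-a/2$. In (c), put $\varphi(y)=e^{\theta\arctan y}$, $\Phi(y)=\int_0^y\varphi$ and $L=\Phi(\log S)$. It\^o's formula gives \eqref{eq:model} with
\[
a(t,\Phi(y))=\varphi^2\sigma^2,\qquad\nu(t,\Phi(y))=\tfrac12(\varphi'-\varphi)\sigma^2 .
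\]
Both are in $C_b^\infty$, because $\varphi$ and $1/\varphi$ are. Finally, $\partial_y\log(\varphi\sigma)=\theta/(1+y^2)+\partial_y\log\sigma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Here $\cH_t$ refers to $(X,Z)$. Let $\Sg^\Gamma$ and $\mathbb M^\Theta$ be the signature coordinates of $\tilde X$ and $\tilde M$. We claim that $\xi\,\mathbb M_t^\Theta\in\cH_t$ for every $t$ and every $\cF_t^X$-measurable $\xi$ with all moments.

Argue by induction on $|\Theta|$. The case $\Theta=\emptyset$ is the universality of $X$. For $\Theta=(\Theta^-,j)$, universality and H\"older's inequality reduce the claim to $\xi=\Sg_t^\Gamma$. Use a second induction on $|\Gamma|$. Since the covariations vanish, for $\Gamma=(\Gamma^-,i)$,
\[
\Sg_t^\Gamma\mathbb M_t^\Theta=\int_0^t\Sg^{\Gamma^-}\mathbb M^\Theta\dd\tilde X^i+\int_0^t\Sg^\Gamma\mathbb M^{\Theta^-}\dd\tilde M^j ,
\]
and the first integral is absent when $\Gamma=\emptyset$. Substitute $\dd M=\Sigma^{-1}(\dd Z-\alpha\dd X)$. Every integrand is then continuous in all $L^p$, and lies in $\cH_u$ by one of the two induction hypotheses. Lemma~\ref{lem:closure}(ii) proves the claim.

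By universality of $M$, the space $\cH_t$ contains every product of a bounded $\cF_t^X$-measurable and a bounded $\cF_t^M$-measurable variable. These products are total in $L^p(\cF_t^X\vee\cF_t^M)=L^p(\cF_t^{(X,Z)})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hedge}]
For $i\le d$,
\[
\Sg_{t_n}^{(\Gamma,i),\pi}=\int_0^{t_n}\Sg^{\Gamma,\pi}_{\lfloor u\rfloor}\,\frac{h^i_{\lfloor u\rfloor}}{h^i_u}\dd\tilde X_u^i ,
\]
and the same holds without the ratio for $i=d+1$. By \eqref{eq:bdg}, \eqref{eq:h}, H\"older's inequality and induction, $\sup_u\|\Sg^{\Gamma,\pi}_{\lfloor u\rfloor}-\Sg_u^\Gamma\|_{L^q(\Q)}\to0$ for every $q<\infty$. For $q=p(1+\gamma)/\gamma$ we have $\|\cdot\|_{L^p(\mathbb P)}\le C\|\cdot\|_{L^q(\Q)}$. Approximate $F$ in $L^p(\mathbb P)$ by a bounded claim, and approximate that claim in $L^q(\Q)$ by an element of $\cS_T$. Then keep the coefficients fixed and let $\|\pi\|\to0$.
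\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
The time $\tau$ is also the exit time of $X$, so $X$ generates the Brownian filtration and the market is complete. For $F\in\cS_1$, write $F(Y)$ for the same combination of coordinates computed from a martingale $Y$. By stochastic Fubini, it is a constant plus finitely many iterated $\dd Y$-integrals with fixed deterministic kernels. Put
\[
t_j=2^{-j},\qquad Y^j=\int(1+\mathbf 1_{\{u>t_j\}})\dd B_u,\qquad N_j=\|F(Y^j)\|_{L^2},\qquad O=\|F(X)\mathbf 1_{\{\tau\le1\}}\|_{L^2}.
\]
By the It\^o isometry, $|\E F|\le N_0$ and $\sup_jN_j<\infty$.

\textbf{Step 1: comparison.} For an independent Brownian motion $B'$, let $Y=Y^j+\sqrt3\int\mathbf 1_{\{\tau<u\le t_j\}}\dd B'_u$. On $\{\tau\le t_j\}$, the process $Y$ has the same law as $X$. Induction on multi-indices gives $\E[F(Y)\mid B]=F(Y^j)$. By Jensen's inequality,
\[
\|F(Y^j)\mathbf 1_{\{|B_{t_j}|\ge1\}}\|_{L^2}\le O .
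\]

\textbf{Step 2: a polynomial inequality.} Let $\xi$ be standard normal, $q$ a polynomial of degree at most $n$, and $I$ an interval of length $l\in[1,\sqrt n]$. Then
\begin{equation}\label{eq:spec}
\|q(\xi)\|_{L^2}\le e^{Cl\sqrt n}\,\|q(\xi)\mathbf 1_{\{\xi\notin I\}}\|_{L^2};
\end{equation}
compare Beauchard, Jaming and Pravda-Starov (2021). Indeed, $\phi(x)=q(x)e^{-x^2/4}$ satisfies $\|\phi^{(m)}\|_0\le(n+m)^{m/2}\|\phi\|_0$ by the Hermite recurrences. Let $I'$ be an adjacent interval of length $l$. On $I\cup I'$, $\phi$ differs in $L^2$ from a Taylor polynomial $Q$ of degree less than $m$ by at most $(2l)^m\|\phi^{(m)}\|_0/m!$. Also $\|Q\|_{L^2(I)}\le C^m\|Q\|_{L^2(I')}$. Hence
\[
\|\phi\|_{L^2(I)}\le C^m\|\phi\|_{L^2(I')}+\big(Cl\sqrt{n+m}/m\big)^m\|\phi\|_0 .
\]
Taking $m=\lceil C'l\sqrt n\rceil$ with $C'$ large proves \eqref{eq:spec}.

\textbf{Step 3: iteration.} Let $\xi$ be the normalized increment of $B$ on $(t_{j+1},t_j]$, and condition on the Gaussian component of $B$ independent of $\xi$. The event $\{|B_{t_j}|<1\}$ becomes an interval for $\xi$ of length $l=2^{(j+3)/2}$. The part of $F(Y^j)$ of Hermite degree above $n$ in $\xi$ has norm at most $2^{-n}N_{j+1}$. This is because it involves more than $n$ integration times in $(t_{j+1},t_j]$, where $Y^{j+1}$ has twice the volatility of $Y^j$. Applying \eqref{eq:spec} to the remaining part and using Step 1,
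\[
N_j\le e^{Cl\sqrt n}\big(O+2^{1-n}N_{j+1}\big).
\]
With $n=M2^j$ for a large integer $M$, this gives
\[
N_j\le e^{C\sqrt M\,2^j}\,O+e^{-M2^{j-1}}N_{j+1}.
\]
Iterating, and using $\sup_jN_j<\infty$, we get $N_0\le O\sum_{j\ge0}\exp\big(C\sqrt M\,2^j-M(2^j-1)/2\big)$. The sum is finite for large $M$ and does not depend on $F$.

If $F_n\to\mathbf 1_{\{\tau>1\}}$ in $L^2$ with $F_n\in\cS_1$, the inequality would force $\Q(\tau>1)=0$, which is false.
\end{proof}

\end{document}
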